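\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fb}{\bar F}
\newcommand{\Net}{\operatorname{Net}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sQ}{\mathsf{Q}}

\title{Matching the Bayes Oracle Below the Verge of Detectability\\
with Normal-Beta Prime Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayes Oracle property of one-group shrinkage priors is known on the verge of
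detectability, where a fixed fraction of the signals can be found. We allow weaker
signals and compare net discoveries (true minus false) with those of the oracle.
First take the Gaussian two-groups model with fixed slab variance $\psi^2$ and signal
proportion $n^{-\beta}$, $0<\beta<\psi^2/(1+\psi^2)$, and learn hyperparameters by
marginal likelihood or a uniform hyperprior. Half-thresholding under the horseshoe, or
under the normal-beta prime (NBP) prior with a fixed tail, makes a vanishing fraction
of the oracle's discoveries. If both NBP shapes are learned and a posterior inactivity
probability is thresholded, the limiting efficiency is one for
$\psi\ge\psi_*\approx2.087$, an explicit smaller constant for $1<\psi<\psi_*$, and
$-\infty$ for $\psi<1$. Our main result needs no model for the signals. We combine a
Dirichlet process centred at the NBP prior with a vanishing uncertainty about the null
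density. Uniformly over mean vectors with at most $n^\varsigma$ nonzero entries,
$\varsigma<1$, each at most $n$ in size, the resulting fully Bayesian test disagrees
with the two-sided oracle on $o(G+\log^5n)$ hypotheses in expectation, where $G$ is the
oracle's expected net discoveries. When $G\ge\log^5n$, the same posterior asymptotically
attains any prescribed false discovery rate, with the power of the two-sided oracle at
that level.
\end{abstract}

\section{Introduction}

\subsection{Testing Rare and Weak Normal Means}
Let $X_1,\dots,X_n$ be independent, with
\begin{equation}\label{model}
X_i\sim\mathcal N(\theta_i,1),\qquad i=1,\dots,n.
\end{equation}
We wish to test $H_{0i}:\theta_i=0$ for every $i$. In many screening studies the signals
are rare, and most of them are too small to be found by any method. An analyst who can
hope to recover only a small part of them wants to know whether the reported list is
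about as good as the best possible list.

\subsection{One-Group Priors}
A one-group prior takes $\theta_i\mid\sigma_i^2\sim\mathcal N(0,\sigma_i^2)$ and puts a
distribution on $\sigma_i^2$. Write $\kappa_i=1/(1+\sigma_i^2)$. The usual test
\cite{CPS} is the half-thresholding rule
\begin{equation}\label{half}
\text{reject }H_{0i}\text{ if }\E(1-\kappa_i\mid X_1,\dots,X_n)>\tfrac12 .
\end{equation}
Bai and Ghosh \cite{BG} studied the normal-beta prime (NBP) prior
$\sigma_i^2\sim\beta'(a,b)$, in which $a$ governs sparsity and $b$ governs the tail. With
$a$ tuned or estimated by a plug-in, they proved that \eqref{half} is asymptotically
Bayes optimal under sparsity (ABOS) in the sense of \cite{BCFG}. Their theorems hold for
every fixed $b>1/2$, and they concluded that $b$ need not be estimated. They also
proposed restricted marginal maximum likelihood (REML) and hierarchical Bayes versions,
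whose theory they left open, and they conjectured that the posterior shrinkage weights
could be used to control the false discovery rate (FDR).

\subsection{Multiple Testing Below the Verge of Detectability}
The question behind this line of work is whether a one-group prior can stand in for the
two-groups oracle. ABOS answers it on the verge of detectability, where the oracle finds
a fixed fraction of the signals. Below the verge, the oracle finds a vanishing fraction,
and the rule that never rejects has asymptotically the same risk. Yet the oracle may
still make a number of discoveries that grows like a power of $n$. We therefore measure
errors against what the oracle finds. Our contributions are as follows.

\begin{enumerate}
\item In the Gaussian two-groups model with fixed slab variance and polynomially many
oracle discoveries, the REML and uniform-hyperprior NBP tests with fixed $b$ have
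efficiency zero. So do their horseshoe analogues (Theorem~\ref{thm:fixed}).
\item In the same model we find the exact efficiency when $b$ is learned along with $a$,
for every slab variance other than one. There are three phases: full efficiency, an
explicit loss, and a false discovery proportion tending to one (Theorem~\ref{thm:two}).
\item We give one hierarchical model, with NBP marginals and a slightly uncertain null,
that reproduces the decisions of the two-sided oracle and its relative shrinkage of the
discoveries. This holds for every polynomially sparse vector with entries at most $n$,
with an error that is negligible against the oracle's net discoveries plus $\log^5n$
(Theorem~\ref{thm:main}). It also yields asymptotic FDR control
(Theorem~\ref{thm:fdr}).
\end{enumerate}
Section~\ref{sec:priors} defines the priors. Section~\ref{sec:two} treats the two-groups
model, and Section~\ref{sec:main} treats arbitrary sparse vectors. All proofs are in the
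appendices.

\subsection{Notation}
We work with $Y_i=X_i^2/2$ and $y=x^2/2$. The null density of $Y_i$ is
$f(y)=e^{-y}/\sqrt{\pi y}$, and $\Fb(y)=\int_y^\infty f$. The standard normal density is
$\phi$. The letters $c,C$ denote positive constants that may change from line to line.
Limits are taken as $n\to\infty$, and $\lambda=(\log n)^5$.

\section{The NBP Prior and a Hierarchical Extension}\label{sec:priors}

\subsection{Shrinkage Weights and Inactivity Probabilities}
Put $w_i=1-\kappa_i\in[0,1)$. Under the NBP prior, $w_i\sim\mathrm{Beta}(a,b)$. If $w_i$
has law $P$, then $Y_i$ has marginal density $Lf$, where
\[
L(y)=\int B_w(y)\,P(dw),\qquad B_w(y)=\sqrt{1-w}\,e^{wy}.
\]
Let $\cL$ be the convex class of all such $L$. Given $P$ and $Y_i=y$,
\[
\E(w_i\mid y)=\omega_L(y):=\frac{L'(y)}{L(y)},\qquad
\E(e^{-w_iy}\mid y)=\ell_L(y):=\frac{L(0)}{L(y)} .
\]
The function $\omega_L$ is nondecreasing and $\ell_L$ is nonincreasing. The latter is the
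posterior probability of inactivity in the sense of McCullagh and Polson \cite{MP}; see
also \cite{XIM}. For each model below, define
\begin{equation}\label{rule}
\hat\omega_i=\E(w_i\mid X),\qquad \hat\ell_i=\E(e^{-w_iY_i}\mid X),\qquad
\hat\cR_q=\{i:\hat\ell_i\le q\}.
\end{equation}
For REML the expectations use the estimated hyperparameters.

Both summaries are computed from posterior draws of $\kappa_i$. We test with $\hat\ell_i$
because $\hat\omega_i$ is not an inclusion probability when signals are weak. Even under
the true two-groups prior with slab $\mathcal N(0,\psi^2)$, it equals the inclusion
probability multiplied by $\psi^2/(1+\psi^2)$.

\subsection{The Dirichlet-NBP Model}
Let $J=\lceil\log n\rceil$ and $\epsilon_n=(\log n)^{-1/2}$. Let $\cH$ be the set of
functions $h$ that are polynomials of degree at most $J$ on each $[j-1,j)$,
$1\le j\le J$, vanish on $[J,\infty)$, and satisfy $|h|\le\epsilon_n$ and $\int hf=0$.
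This is a ball in a normed space of dimension at most $J(J+1)$. Fix any $a,b>0$. The
\emph{Dirichlet-NBP model} is
\begin{equation}\label{dnbp}
\begin{aligned}
X_i\mid\theta_i,h&\sim\phi(x-\theta_i)\{1+h(x^2/2)\sech(\theta_ix)\},\\
\theta_i\mid\sigma_i^2&\sim\mathcal N(0,\sigma_i^2),\qquad w_i\mid P\sim P,\\
P&\sim\mathrm{DP}(\mathrm{Beta}(a,b)),\qquad h\sim\mathrm{Uniform}(\cH),
\end{aligned}
\end{equation}
where the Dirichlet process has total mass one and is independent of $h$. The first line
is a density because $\int hf=0$. Each $\theta_i$ has exactly the NBP prior as its
marginal. Given $(P,h)$, the density of $Y_i$ is $Qf$, where
\[
Q=L+L(0)h .
\]
These functions form a convex class $\cQ$.

The perturbation $h$ is a very mild empirical null \cite{Efron}. It belongs only to the
working model: in all our theorems the data come from \eqref{model}. It is included
because a large sample detects relative departures from $\phi$ that are far too small to
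affect any decision. A flexible tail may be bent to explain them, as
Theorem~\ref{thm:two} will show. In \eqref{dnbp} they are absorbed by $h$.

\section{Multiple Testing in the Two-Groups Model}\label{sec:two}

\subsection{Efficiency Relative to the Bayes Oracle}
For a rejection set $\cR$, let $\Net(\cR)$ be the number of true discoveries minus the
number of false ones. If there are $s$ signals, the number of misclassified tests is
$s-\Net(\cR)$. Suppose that
\begin{equation}\label{twogroups}
\theta_i\overset{iid}{\sim}(1-p)\delta_0+p\,\mathcal N(0,\psi^2).
\end{equation}
The Bayes Oracle maximizes $\E\Net(\cR)$, and we denote the maximum by $G^{BO}$. The
\emph{efficiency} of $\cR$ is $\Net(\cR)/G^{BO}$. On the verge of detectability,
$2\log(1/p)/\psi^2$ has a positive finite limit, and both $G^{BO}$ and the oracle risk are
of order $np$ \cite{BCFG}. There, expected efficiency tending to one is the same as ABOS.

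In the theorems of this section we assume the following.

\medskip\noindent\textbf{Assumption 1.} In \eqref{twogroups}, $\psi>0$ is fixed and
$p=n^{-\beta}$, with $0<\beta<v:=\psi^2/(1+\psi^2)$.

\medskip\noindent Then $G^{BO}=n^{1-\beta/v+o(1)}$. We write $\gamma=1-v=1/(1+\psi^2)$.

\subsection{Related Work}
The Bayes risk of \eqref{half} on the verge was studied in \cite{DG,GTGC,GC,BG,PC}. For
fixed sparse vectors, the sharp minimax testing risk was found in \cite{ACR2}. It is
attained by one-group rules in \cite{PGC}, and by the empirical Bayes horseshoe in
\cite{BCV}, which also gives a horseshoe rule with a prescribed limiting FDR. These
optimality results normalize errors by the number of signals, so they do not separate
procedures that find a vanishing fraction of the signals. For spike-and-slab priors,
uniform FDR bounds are proved in \cite{CR}. The cumulative local FDR rule is shown in
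\cite{ACR1} to reach its nominal level for strong signals, and general intermediate
signals are left open there.

Learning the tail of a shrinkage prior was proposed in \cite{LZPM}. Flexible scale
mixtures are fitted by likelihood in \cite{Stephens}. Oracle approximation by
nonparametric empirical Bayes methods is developed in \cite{SC,JZ}. Our concern is
specifically with one-group priors. They are misspecified for most sparse vectors, so
posterior consistency for the whole density is not available.

\subsection{Testing with a Fixed Tail}

\begin{theorem}\label{thm:fixed}
Let Assumption 1 hold. Use the NBP prior with a prescribed bounded sequence $b\ge1/2$, or
the horseshoe prior with global scale $a$. Estimate $a$ by REML on $[1/n,1]$, or give it
the uniform prior on that interval. Then rule \eqref{half}, and $\hat\cR_q$ for each
fixed $q\in(0,1)$, make $o_P(G^{BO})$ rejections.
\end{theorem}

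A polynomial tail that accounts for the signals near the oracle's threshold predicts many
more observations far beyond it. These are not seen, so the likelihood forces $a$ down.

\subsection{Testing with Both Shapes Learned}
Let $\gamma_*\approx0.1867$ be the root in $(0,1)$ of
$\gamma_*(1-\log\gamma_*)=1/2$. Put $v_*=1-\gamma_*$ and
$\psi_*=(v_*/\gamma_*)^{1/2}\approx2.087$.

\begin{theorem}\label{thm:two}
Let Assumption 1 hold. In the NBP prior, estimate $(a,b)$ by REML on
$[1/n,1]\times[1/2,n]$, or give it the uniform prior on that rectangle. The efficiency of
$\hat\cR_{1/2}$ has the following limit in probability.
\begin{enumerate}
\item[(a)] If $\psi\ge\psi_*$, the limit is $1$.
\item[(b)] If $1<\psi<\psi_*$, the limit is
\[
\frac{\chi-\gamma}{v\,\chi^{1/v}}\in(0,1),\qquad\text{where }
\chi=\frac{\sin(\pi\gamma/v_*)}{\sin(\pi\gamma_*/v_*)} .
\]
\item[(c)] If $\psi<1$, the limit is $-\infty$, and the false discovery proportion tends
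to $1$.
\end{enumerate}
\end{theorem}

Thus $b$, which is immaterial on the verge, can move the efficiency from zero to one below
it. In case (a) the learned $b$ is of order $\log n$. The loss in case (b) can be small:
the limit is about $0.97$ at $\psi=1.5$. Cases (b) and (c) arise because the bulk of the
data constrains the fitted tail.

\section{Multiple Testing for Arbitrary Sparse Vectors}\label{sec:main}

\subsection{Matching the Oracle}
Now let $\theta$ be deterministic with $s$ nonzero entries. For $\varsigma\in(0,1)$, put
\[
\Theta_n(\varsigma)=\{\theta\in\mathbb R^n:\ s\le n^\varsigma,\ \max_i|\theta_i|\le n\}.
\]
The average density of the $Y_i$ is $L_\theta f$, where
\[
L_\theta=\frac1n\sum_{i=1}^nR_{|\theta_i|},\qquad
R_\mu(y)=e^{-\mu^2/2}\cosh(\mu\sqrt{2y}).
\]
The \emph{two-sided oracle} uses the symmetrized empirical distribution of the $\theta_i$
as its prior. Its posterior null probability is $\ell_\theta=(1-s/n)/L_\theta$. Its
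posterior mean is $\omega_\theta(Y_i)X_i$, with $\omega_\theta=L_\theta'/L_\theta$. Set
\[
\cR_q^\theta=\{i:\ell_\theta(Y_i)\le q\},\qquad G(\theta)=\E_\theta\Net(\cR^\theta_{1/2}).
\]
Then $G(\theta)$ is the largest expected net gain among rules $\{i:|X_i|\in B\}$, where the
set $B$ may depend on $\theta$.

\begin{theorem}\label{thm:main}
Fix $\varsigma,q\in(0,1)$, and compute \eqref{rule} under the Dirichlet-NBP model. Then,
uniformly over $\theta\in\Theta_n(\varsigma)$,
\begin{align}
\E_\theta\,|\hat\cR_q\,\triangle\,\cR_q^\theta|&=o\{G(\theta)+\log^5n\},\label{sets}\\
\E_\theta\sum_{i\in\hat\cR_q}|\hat\omega_i-\omega_\theta(Y_i)|
&=o\{G(\theta)+\log^5n\}.\label{effects}
\end{align}
\end{theorem}

The model does not depend on $\varsigma$, and no lower bound is placed on the nonzero
means. When $G(\theta)\ge\log^5n$, \eqref{effects} says that the estimates
$\hat\omega_iX_i$ of the selected effects receive, on average and to first order, the
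oracle's correction for selection.

\begin{corollary}\label{cor}
In \eqref{twogroups}, let $p_n\le n^{-\beta}$ for some fixed $\beta>0$, let
$\psi_n\le\sqrt n$, and suppose that $G^{BO}\ge\log^5n$. Then the Dirichlet-NBP test
satisfies $\E\Net(\hat\cR_{1/2})/G^{BO}\to1$. This covers Assumption 1 for every $\psi>0$.
It also gives ABOS on the verge for $p_n=n^{-\beta}$, $0<\beta<1$.
\end{corollary}

\subsection{False Discovery Rate Control}
We use a cumulative rule, as in \cite{SC,ACR1}. Let $\hat{\mathcal C}_\alpha$ reject the
$k$ largest $|X_i|$, where $k$ is the largest integer for which their $\hat\ell_i$ average
at most $\alpha$. If there is no such $k$, it rejects nothing. Let $S_\alpha(\theta)$ be
the largest expected number of true discoveries among rules $\{i:|X_i|\in B\}$ whose
expected number of false discoveries is at most $\alpha$ times their expected number of
discoveries.

\begin{theorem}\label{thm:fdr}
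Fix $\varsigma,\alpha\in(0,1)$ and use the Dirichlet-NBP model.
\begin{enumerate}
\item[(a)] Uniformly over $\theta\in\Theta_n(\varsigma)$ with $G(\theta)\ge\log^5n$, the
FDR of $\hat{\mathcal C}_\alpha$ tends to $\alpha$, and its expected number of true
discoveries is $(1+o(1))S_\alpha(\theta)$.
\item[(b)] Modify $\hat{\mathcal C}_\alpha$ so that, whenever it makes fewer than $\log^5n$
rejections, only those with $|X_i|>\sqrt{2\log n}$ are kept. The modified rule has FDR at
most $\alpha+o(1)$ uniformly over all of $\Theta_n(\varsigma)$.
\end{enumerate}
\end{theorem}

Both theorems rest on one observation. Near the decision threshold, every polynomially
sparse Gaussian location mixture looks like a normal scale mixture
(Lemma~\ref{lem:local}). Below that region the discrepancy is small enough for $h$ to
absorb. Above it, it suffices that the fitted tail be heavy.

\section{Concluding Remarks and Future Work}
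A one-group prior can reproduce the oracle well below the verge of detectability. In our
construction the tail is learned, and the fit is shielded from the bulk of the data.

Several limits should be kept in mind. The oracle of Section~\ref{sec:main} ignores signs
and applies one common rule to each coordinate. Sparsity is polynomial, and we claim no
relative efficiency when the oracle gains fewer than $\log^5n$ discoveries. The exponent
$5$ has not been optimized. Theorem~\ref{thm:fixed} does not cover tail-area rules such as
$q$-values, and Theorem~\ref{thm:two} omits $\psi=1$. All results are asymptotic, and the
finite-sample behaviour of \eqref{dnbp} remains to be studied.

\appendix

\section{Preliminaries}
Each $L\in\cL$ is nondecreasing and log-convex, with $L(0)\le1$, $L'\le L$, and
$|L(z)|\le e^{|z|}$ for complex $z$. The derivative $L'$ is also log-convex unless it
vanishes. We write $\Lambda(Q)=\sum_j\log Q(Y_j)$ for the log-likelihood.

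Given a level $T\to\infty$, we use the notation
\[
u=y-T,\qquad u_j=Y_j-T,\qquad N=n\Fb(T),\qquad
m(dy)=\frac{f(y)\,dy}{\Fb(T)}=(1+o(1))\,e^{-u}\sqrt{T/y}\,dy .
\]
For fixed $A\ge0$ and large $T$,
\begin{equation}\label{expint}
\int_{u\le-A}e^{ru}dm\le C_re^{-(r-1)A}+o(1)\ \ (r>1),\qquad
\int_{u>A}e^{ru}dm\le\frac{2e^{-(1-r)A}}{1-r}\ \ (r<1).
\end{equation}
For the first bound, split the integral at $y=T/2$.

\begin{lemma}\label{lem:bern}
Let $Y_1,\dots,Y_n$ be independent with continuous laws. Let $\mathcal G$ be a class of
functions into $[-1,1]$ having a sup-norm $n^{-1}$-net of log-cardinality $O(\log^3n)$.
With probability $1-O(n^{-4})$, for all $g\in\mathcal G$, all intervals $I$ and all
$\eta\in(0,1]$,
\[
\Big|\sum_j\{(g1_I)(Y_j)-\E(g1_I)(Y_j)\}\Big|
\le\eta\sum_j\E(g^21_I)(Y_j)+C\eta^{-1}\log^3n .
\]
The same holds for sums over any prescribed set of indices.
\end{lemma}

\begin{proof}
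Add the constant $1$ to the net, and cut $[0,\infty)$ into $n$ cells of expected count one.
Take $g$ in the net and an interval $I$ made of cells, and let $V=\sum_j\E(g^21_I)(Y_j)$.
Bernstein's inequality bounds the left side by $C(\sqrt{Vz}+z)$ outside an event of
probability $2e^{-z}$. Take $z=C\log^3n$ and use a union bound. Each cell then contains
$O(\log^3n)$ points, so passing to general $g$ and $I$ costs $O(\log^3n)$.
\end{proof}

In particular, the number of nulls, or of signals, in any interval is $1+o(1)$ times its
mean, plus $O(\log^4n)$. We use this without further comment.

For fixed $K$, the class $\cQ\supset\cL$ has an $n^{-2}$-net on $[0,K\log n]$ of
log-cardinality $O(\log^3n)$. Indeed $L=\sum_kc_ky^k/k!$ with $c_k\in[0,1]$. It suffices to
keep $O(\log n)$ terms and round their coefficients to multiples of $n^{-K-3}$. The term
$L(0)h$ lies in $\cH$, a ball of dimension $O(\log^2n)$.

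\section{Proofs for Section \ref{sec:two}}
The $Y_j$ have density $Q_0f$ with $Q_0=1-p+pB_v$. Let $T$ be the oracle's threshold,
defined by $pB_v(T)=1-p$. Then
\[
T\sim(\beta/v)\log n,\qquad Q_0(T+u)=(1-p)(1+e^{vu}),\qquad N=n^{1-\beta/v+o(1)} .
\]
If a rule rejects above a threshold $T+d+o_P(1)$, its net gain divided by $N$ tends in
probability to $e^{-\gamma d}/\gamma-e^{-d}$. This expression is uniquely maximized at
$d=0$, and $G^{BO}\sim Nv/\gamma$.

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
For the horseshoe set $b=1/2$. For both priors, the density $\pi_a$ of $w$ satisfies
\[
\pi_a(w)\le Ca\,w^{-3/2}(1-w)^{b-1},\qquad
\Pr\nolimits_a(1-w\le\delta)\ge ca\delta^b,\qquad
\pi_a\le(a/a')^C\pi_{a'},
\]
for $\delta\le1/2$ and $a'\le a\le1$. Hence $L_a(0)\ge1-Ca$, and both $L_a'$ and $L_a-1$
are at most $Cae^y(1+y)^{-b-1/2}$. Put $a_0=T^b\Fb(T)$ and $z=a/a_0$. With
$u_-=\max(-u,0)$ we have $T/(1+y)\le1+u_-$, so
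\begin{equation}\label{kbound}
\max(L_a',L_a-1)\le zk(u)/T,\qquad k(u)=Ce^u(1+u_-)^{C}.
\end{equation}

Let $z\ge1$. The signals contribute at most $z\sum_{\theta_j\ne0}\log\{1+k(u_j)/T\}$ to
$\Lambda(L_a)$. By \eqref{expint} and dominated convergence, this sum has mean at most
$N\int e^{vu}\log(1+k/T)\,dm=o(N)$.

For the nulls, put $M_a=\int_{4\log n}^\infty L_af$. Then
$M_a\ge c\Pr_a(1-w\le1/\log n)\ge czN/n$. The Cauchy--Schwarz inequality on each side of
$4\log n$ gives
\[
\int\sqrt{L_a}\,f\le\sqrt{1-M_a}+n^{-2}\le1-czN/n .
\]
With probability tending to one there are at least $n/2$ nulls. Conditionally on their
positions, Markov's inequality shows that they contribute at most $-czN$, except with
probability $e^{-cN}$. Apply this on the grid $a_0(1+1/n)^j$, which has $O(n\log n)$
points. Moving $a$ down to the grid lowers $\Lambda(L_a)$ by at most $C$. So
$\sup_{a\ge a_0}\Lambda(L_a)\le-cN$ with probability tending to one.

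For $a\le2/n$ we have $\Lambda(L_a)\ge-C$. Thus the REML estimate is below $a_0$, and the
posterior mass of $[a_0,1]$ is at most $Cne^{-cN}$. For fixed $A$, \eqref{kbound} gives
$\omega_{L_a}(T+A)\to0$ and $\ell_{L_a}(T+A)\to1$ uniformly in $a\le a_0$. By
monotonicity, all rejections eventually lie above $T+A$. They number at most
$N\{e^{-A}+e^{-\gamma A}/\gamma+o_P(1)\}$. Let $A\to\infty$.
\end{proof}

For Theorem~\ref{thm:two}, let $L$ range over the NBP marginals with $(a,b)$ in the stated
rectangle. Since $1-w\le\sqrt{1-w}\le1$, the beta moments give
\begin{equation}\label{nbp0}
L\ge1/3,\qquad L'(0)\asymp a/b,\qquad 0\le1-L(0)\le CL'(0).
\end{equation}
Define $I(\varrho)=\sup_{0\le w<1}\{w+\varrho\log(1-w)\}$. This equals
$1-\varrho+\varrho\log\varrho$ on $[0,1]$, where it is strictly decreasing, and it
vanishes on $[1,\infty]$. Note that $I(\gamma_*)=1/2$.

\begin{lemma}\label{lem:laplace}
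Let $y\to\infty$ and $b/y\to\varrho\in[0,\infty]$. The law proportional to
$w^a(1-w)^{b-1/2}e^{wy}dw$ converges to the point mass at $(1-\varrho)_+$, and
$y^{-1}\log\{L'(y)/L'(0)\}\to I(\varrho)$. If $0<\varrho<1$, then for fixed $A\ge0$,
\[
\int_{y+A}^\infty Lf\le L(y)\Fb(y)\{Ce^{-\varrho A/2}+o(1)\}.
\]
\end{lemma}

\begin{proof}
Up to a factor free of $y$, $L'(y)$ is the total mass of the stated measure. For
$\varrho<\infty$, the first two claims are Laplace's principle. The case $\varrho=\infty$
follows because the law is stochastically decreasing in $b$, and so $L'(y)/L'(0)\ge1$ is
decreasing in $b$.

For the last claim, write $L(y+u)=\int e^{wu}\xi(dw)$, where $\xi$ has mass $L(y)$. Apply
\eqref{expint} to each exponential. The part $w\le1-\varrho/2$ gives the first term. The
rest is at most $2\Fb(y)\int_{w>1-\varrho/2}(1-w)^{-1}\xi(dw)$. This is
$o(L'(y)\Fb(y))$ by Laplace's principle with $b-1$ in place of $b$.
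\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
\emph{Reduction to a deterministic problem.} Let
\[
KL(L)=\int\{Q_0\log(Q_0/L)-Q_0+L\}f .
\]
The expression in braces lies between $(\sqrt L-\sqrt{Q_0})^2$ and $3(L-Q_0)^2$. With
probability tending to one, all $Y_j$ are at most $(3/\gamma)\log n$. On that range
$z=\log(Q_0/L)$ is $O(\log n)$, so $z^2\le C(\log n)(z-1+e^{-z})$. Beyond that range
$\int Q_0|z|f=o(1/n)$. Lemma~\ref{lem:bern}, applied to $z/(C\log n)$ with
$\eta=\log^{-2}n$, gives uniformly
\[
\Lambda(Q_0)-\Lambda(L)=nKL(L)\{1+O(\log^{-2}n)\}+O(\log^6n).
\]

Call $L$ a near-maximizer if $\Lambda(L)$ is within $\log^2n$ of its maximum over the
rectangle. The partial derivatives of $\log L$ in $a$ and $b$ are differences between the
posterior and prior means of $\log w$ and of $\log(1-w)$. On the above range the posterior
density is at most $n^C$ times the prior density, so these derivatives are at most $n^C$.
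Hence the uniform hyperprior gives mass at least $n^{-C}$ to parameters with
log-likelihood within $1$ of the maximum. The near-maximizers therefore have posterior
mass at least $1-1/n$. So for both methods it suffices to study arbitrary sequences $L$
with
\begin{equation}\label{nearKL}
KL(L)\le\{1+O(\log^{-2}n)\}\inf KL+O(n^{-1}\log^6n).
\end{equation}
We pass to subsequences freely.

\medskip\emph{Cases (a) and (b).} Here $v>1/2$. Put $\cK_n=KL/\Fb(T)$ and
$\sQ(u)=1+e^{vu}$, and define
\[
\cK(\sL)=\int_{\mathbb R}\{\sQ\log(\sQ/\sL)-\sQ+\sL\}e^{-u}du .
\]

We first show that $\sL=1+ze^{v'u}$ can be approached whenever $z>0$ and $v_*<v'<1$. Take
$b=(1-v')T$. By \eqref{nbp0}, Lemma~\ref{lem:laplace} and continuity in $a$, some
$a\in[1/n,1]$ gives $L'(T)=zv'$. Then $L'(T+u)\to zv'e^{v'u}$. Choose
$r\in(1/2,I(1-v'))$. Log-convexity of $L'$ gives $L'(T+u)\le Ce^{ru}$ for $u\le0$, and
then $|L-1|\le Ce^{ru}$ there by \eqref{nbp0}. It follows that $L(T+u)\to\sL(u)$. The
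contribution of $u<-A$ to $\cK_n(L)$ is small for large $A$, by \eqref{expint} and
$p^2=o(\Fb(T))$. The contribution of $u>A$ is small by the last claim of
Lemma~\ref{lem:laplace} and $|\log(Q_0/L)|\le C+u$. Thus $\cK_n(L)\to\cK(\sL)$. By
dominated convergence, $\cK$ is continuous as $v'\downarrow v_*$ and as $z\downarrow0$.
Therefore
\begin{equation}\label{limsup}
\limsup_n\,\inf\cK_n\le\inf\{\cK(1+ze^{v'u}):z\ge0,\ v_*\le v'<1\}<\infty .
\end{equation}

Next let $L$ satisfy \eqref{nearKL}. Then $\cK_n(L)$ is bounded. So is
$\int(\sqrt{Q_0}-1)^2dm$, because $v>1/2$. Hence $\int(\sqrt L-1)^2dm$ is bounded, and
\[
\int_{u>0}L\,dm\le C,\qquad L(T)\le C,\qquad\int_{u\le0}(L-1)^2dm\le C .
\]
Restricting the last integral to $y\le1$ gives $L(0)\to1$ and $L'(0)\le Ce^{-T/2}$. Let
$b/T\to\varrho$. By Lemma~\ref{lem:laplace}, $L(T+u)$ converges either to a constant or to
$c+ze^{v'u}$ with $z>0$ and $v'=1-\varrho>0$. By Fatou's lemma and the bounds above, the
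constant term is $1$ and $v'<1$. If $z>0$, then $L'(T)/L'(0)\ge ce^{T/2}$, so
$I(\varrho)\ge1/2$, that is, $v'\ge v_*$. Fatou's lemma now shows that the limit of
$L(T+u)$ attains the infimum on the right of \eqref{limsup}.

If $v\ge v_*$, the unique minimizer is $\sQ$. If $v<v_*$, put $\sL_*=1+e^{v_*(u-d)}$ and
\[
\Psi(v')=\int(1-\sQ/\sL_*)e^{(v'-1)u}du .
\]
For $0<t<v_*$,
\[
\int\frac{e^{v_*u}}{1+e^{v_*u}}\,e^{-tu}du=\frac{\pi}{v_*\sin(\pi t/v_*)} .
\]
So $\Psi(v_*)=0$ exactly when $e^{vd}=\chi$. Choose this $d$. The function $\sL_*-\sQ$
changes sign once, from negative to positive, so $\Psi(v')\ge0$ for $v'\in[v_*,1)$. For
any other admissible $\sL=1+ze^{v'u}$, strict convexity gives
\[
\cK(\sL)-\cK(\sL_*)>z\Psi(v')-e^{-v_*d}\Psi(v_*)\ge0 .
\]
Thus $\sL_*$ is the unique minimizer.

Since $\ell_L(T+u)$ converges to the reciprocal of the minimizer, the threshold of
$\hat\cR_{1/2}$ is $T+d+o_P(1)$, with $d=0$ in case (a). The limiting efficiency is
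$(e^{-\gamma d}-\gamma e^{-d})/v$, which is the stated value. In case (b) we have
$\gamma_*<\gamma<1/2<v_*-\gamma_*$, so $\chi>1$ and the value lies in $(0,1)$.

\medskip\emph{Case (c).} Here $\beta<v<1/2$, so $np^2$ grows polynomially. Put
$\cD=KL/p^2$, $\tau=\log(1/p)$ and $y_0=\sqrt{\log n}$.

We begin with an expansion. Suppose that $b\ge c\log n$ and $\bar w:=a/(a+b)=O(p)$. Let
$\rho=(a+1)/(a+b+1)$, so that $\E w^2=\bar w\rho$. Let $e_1=y-\frac12$ and
$e_2=\frac12y^2-\frac32y+\frac38$. Then
\[
B_w=1+we_1+w^2(e_1+e_2)+O\{w^3(1+y)^3e^{wy}\},
\]
and $\E(w^3e^{wy})=O(\bar w/b^2)$ for $y\le y_0$. On $[0,y_0]$ this gives
\[
L-1=\bar w\{(1+\rho)e_1+\rho e_2+O((1+y)^3\log^{-2}n)\}.
\]
In $L^2(f)$, the functions $1,e_1,e_2$ are orthogonal, with $\|e_1\|^2=\frac12$,
$\langle B_v,e_1\rangle=\frac12\psi^2$ and $\langle B_v,e_2\rangle=\frac38\psi^4$. On
$[0,y_0]$ the integrand of $KL$ is $\frac12(L-Q_0)^2f\,\{1+O(p^{1/2})\}$. So the
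contribution of $[0,y_0]$ to $\cD(L)$ is
\begin{equation}\label{bulk}
\cD_0+\tfrac14(\zeta-\psi^2)^2-\tfrac38\psi^4\zeta\rho+O(\log^{-2}n),
\end{equation}
where $\zeta=\bar w(1+\rho)/p$ and $\cD_0=\frac12\|B_v-1\|^2-\frac14\psi^4$.

For $r\in(v,1/2)$, let $y_r=\tau/r$, and define $b_r$ by $I(rb_r)=r$. Equivalently,
$\sup_w\{w/r+b_r\log(1-w)\}=1$, which shows that $b_r$ is strictly decreasing in $r$. Fix
$v<r<r'<r''<1/2$.

Consider the prior with $b=b_{r'}\tau$ and $\zeta=\psi^2$. By Lemma~\ref{lem:laplace},
$L'(y_{r'})=p^{o(1)}$. Log-convexity and \eqref{nbp0} give $|L-1|\le Cpe^{r''y}$ on
$[0,y_{r'}]$. Hence $(y_0,y_{r'}]$ contributes $O(e^{-(1-2r'')y_0})$ to $\cD$. Beyond
$y_{r'}$ the integrand of $KL$ is at most $\{L+(y+C)Q_0\}f$. By the last claim of
Lemma~\ref{lem:laplace}, this range contributes $O(p^c)$ to $\cD$. Therefore
\begin{equation}\label{comp}
\inf\cD\le\cD_0-\{\tfrac38\psi^6+o(1)\}/(b_{r'}\tau).
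\end{equation}

Now let $L$ satisfy \eqref{nearKL}, and suppose that $L(y_r)$ is bounded along a
subsequence. Since $\cD(L)$ is bounded, the range $y\le1$ gives $L'(0)=O(p)$. If
$L'(0)=o(p)$, log-convexity on $[0,y_r]$ gives $(L-1)/p\to0$ pointwise. Fatou's lemma then
gives $\liminf\cD(L)\ge\cD_0+\psi^4/4$, contrary to \eqref{comp}. So $L'(0)\asymp p$.
Lemma~\ref{lem:laplace} at $y_r$ yields $b\ge(b_r-o(1))\tau$, and hence
$\rho\le1/b+O(p)\le(1+o(1))/(b_r\tau)$. Minimizing \eqref{bulk} over $\zeta$ gives
\[
\cD(L)\ge\cD_0-\{\tfrac38\psi^6+o(1)\}/(b_r\tau).
\]
Since $b_r>b_{r'}$, this contradicts \eqref{nearKL} and \eqref{comp}.

Thus $L(y_r)\to\infty$, and the threshold of $\hat\cR_{1/2}$ is at most $y_r$ with
probability tending to one. Above any such threshold, the ratio of expected signals to
expected nulls is $O(e^{v(y_r-T)})=o(1)$. The expected number of nulls is at least
$(1-p)n\Fb(y_r)$, and $n\Fb(y_r)/N\to\infty$. This proves (c).
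\end{proof}

\section{Proofs for Section \ref{sec:main}}

\subsection{Reduction to Near-Maximizers}
Let $\cM=\{Q\in\cQ:\Lambda(Q)\ge\sup_\cQ\Lambda-\log^4n\}$. The next proof uses moment
matching, as in \cite{GV}.

\begin{lemma}\label{lem:dp}
For large $n$, if $\max_jY_j\le n^3$, the posterior under \eqref{dnbp} gives $\cM$ mass at
least $1-1/n$.
\end{lemma}

\begin{proof}
Fix $Q_1\in\cQ$, with parameters $(P_1,h_1)$. It suffices to show that the prior gives
mass at least $e^{-C\log^3n}$ to $\{Q\ge(1-C/n)Q_1\text{ on }[0,n^3]\}$, with $C$ free of
$Q_1$. The marginal likelihood is then at least $\exp(\sup\Lambda-C\log^3n)$, and the
lemma follows.

Work with $\kappa=1-w$, and put $\kappa_0=1/(4n^3)$. For $y\le n^3$, the kernel
$\sqrt\kappa\,(e^{(1-\kappa)y}+h_1)$ increases on $(0,\kappa_0]$. So we may move the mass
below $\kappa_0$ to $\kappa_0$. At the cost of a factor $1-1/n$, we may also assume that
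$P_1$ has mass at least $1/n$ at $\kappa_0$. Then $e^{-y}L_1\ge cn^{-5/2}$ on $[0,n^3]$.
It is now enough to obtain $|h-h_1|\le1/n$ and $\sup_ye^{-y}|L-L_1|\le Cn^{-4}$.

The first condition holds on $(1-1/n)h_1+n^{-1}\cH$, which has prior mass at least
$n^{-J(J+1)}$.

For the second, note that on the block $2^{-l-1}<\kappa\le2^{-l}$,
\[
e^{-\kappa y}=\sum_{k\ge0}e^{-2^{-l}y}\frac{(2^{-l}y)^k}{k!}(1-2^l\kappa)^k .
\]
The terms with $k\ge D=\lceil4\log_2n\rceil$ sum to at most $n^{-4}$. By Carath\'eodory's
theorem, we may replace $P_1$ on each block by at most $D+1$ atoms with the same mass and
the same integrals of $\kappa^{k+1/2}$, $k<D$. This leaves $O(\log^2n)$ atoms in
$[\kappa_0,1]$.

Partition $(0,1]$ into cells of length $n^{-6}$. Let $I_l$, $l\ge1$, be the occupied
cells, with masses $\pi_l$. Let $I_0$ be the remainder, with $\pi_0=0$. On an occupied
cell, $\sqrt\kappa e^{-\kappa y}$ varies by $O(n^{-4})$. Under the Dirichlet process,
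$P(I_l)=\Gamma_l/\sum_k\Gamma_k$, where the $\Gamma_l$ are independent gamma variables
with shapes in $[n^{-C},1]$. Their densities are at least $n^{-C}$ on $(0,2]$. So the
event that $\Gamma_l\in[\pi_l,\pi_l+n^{-5}]$ for all $l\ge0$ has probability at least
$e^{-C\log^3n}$. On this event the second condition holds.
\end{proof}

\subsection{The Local Shape of a Sparse Mixture}
It suffices to prove each uniform statement along a subsequence of an arbitrary sequence
$\theta\in\Theta_n(\varsigma)$. Put
\[
E=\frac1n\sum_{\theta_i\ne0}R_{|\theta_i|},\qquad S(y)=n\int_y^\infty Ef .
\]
Then $L_\theta=1-s/n+E$, and $S(y)$ is the expected number of signals above $y$. Both $E$
and $S/\Fb$ are nondecreasing. Hence there is a unique $T$ with
\[
N=n\Fb(T)=S(T)+\lambda .
\]
It satisfies $(1-\varsigma-o(1))\log n\le T\le\log n$, and
$E(T)\le\int_{u>0}E\,dm\le1$. Set $t=\sqrt{2T}$, $v_i=|\theta_i|/t$,
$v_0=(1-\varsigma)/4$ and
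\[
\nu_n=\frac1n\sum_{v_0<v_i\le1}R_{|\theta_i|}(T)\,\delta_{v_i}.
\]
Pass to a subsequence along which $\nu_n\to\nu$ weakly on $[v_0,1]$ and $S(T)/N$
converges.

For $x=\sqrt{2y}$ we have $x-t=u/t-(x-t)^2/(2t)$ and $|x-t|\le2|u|/t$. Therefore
\begin{equation}\label{tangent}
\frac{R_\mu(T+u)}{R_\mu(T)e^{\mu u/t}}
=e^{-\mu(x-t)^2/(2t)}\,\frac{1+e^{-2\mu x}}{1+e^{-2\mu t}}\le2 .
\end{equation}
For $v_0<\mu/t\le1$, this ratio is $1+O\{(1+u^2)/T\}$ uniformly in $y\ge0$.

Given $\delta\in(0,1/4]$, split $E=E_1+E_2+E_3$ according to whether $v_i\le v_0$,
$v_0<v_i\le1-\delta$ or $v_i>1-\delta$. Since $R_\mu\le e^{\mu x}$ and $tx\le2T+u$,
\begin{equation}\label{weak}
E_1(T+u)\le n^{-(1-\varsigma)/2}e^{v_0u}.
\end{equation}

\begin{lemma}\label{lem:local}
Locally uniformly in $u$,
\[
L_\theta(T+u)\to\sL(u):=1+\int e^{wu}\nu(dw),\qquad
\frac{S(T+u)}N\to\sS(u):=\sS_\infty+\int\frac{e^{-(1-w)u}}{1-w}\nu(dw),
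\]
where $\sS_\infty\ge0$ and $\sS(0)\le1$. If $\sS(0)>0$, then $e^u\sS(u)$ increases
strictly from $0$ to $\infty$, and $N=O(G(\theta))$. If $\sS(0)=0$, then $N\sim\lambda$ and
$G(\theta)=o(\lambda)$.
\end{lemma}

\begin{proof}
A signal with $v_i>1$ exceeds $T$ with probability at least $1/2$, so there are at most
$2N$ of them. The density of each such $Y_i$ is at most $1/x$. For bounded $u$, they
therefore contribute $O(1/t)$ to $E(T+u)$. The first limit now follows from
\eqref{tangent} and \eqref{weak}. Integrating it gives
\[
\sS(u)=\sS(0)-\int_0^u(\sL(u')-1)e^{-u'}du'\ge0 .
\]
Letting $u\to\infty$ gives the stated form, and the claim about $e^u\sS(u)$ follows.

We have $G(\theta)=\sup_y\{S(y)-(n-s)\Fb(y)\}$. If $\sS(0)>0$, evaluate this at a point
$T+u$ with $e^u\sS(u)>1$. If $\sS(0)=0$, monotonicity of $S/\Fb$ makes the expression
negative for $y\le T$. Then $G(\theta)\le S(T)=o(N)$.
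\end{proof}

\subsection{Near-Maximizers Recover the Local Shape}
Let $\mathcal E$ be the event on which $\max_jY_j\le n^3$ and Lemma~\ref{lem:bern} holds for
the counts and for the functions $(M-Q)/(M+Q)$ restricted to $[0,2\log n]$, where
$Q,M\in\cQ$ and $M\ge1/2$. These functions are Lipschitz in $(Q,M)$, so they have the
required net. Thus $\Pr_\theta(\mathcal E^c)=O(n^{-4})$. On $\mathcal E$, at most $3N$
observations exceed $T$.

\begin{proposition}\label{prop}
Take any sequence of samples in $\mathcal E$ and any sequence $Q=L+L(0)h\in\cM$. For every
fixed $A$ and every $A_n\to\infty$,
\begin{gather}
\sup_{u\le A}\Big\{\Big|\ell_L(T+u)-\frac1{\sL(u)}\Big|
+\Big|\omega_L(T+u)-\frac{\sL'(u)}{\sL(u)}\Big|\Big\}\to0,\label{near}\\
\frac1N\sum_{u_j>A_n}\{\ell_L(Y_j)+1-\omega_L(Y_j)\}\to0.\label{far}
\end{gather}
\end{proposition}

\begin{proof}
\emph{Step 1: a comparison inequality.} We use a bounded transform of the likelihood
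ratio, in the spirit of \cite{BB}. Let $M\in\cQ$ with $M\ge1/2$, and put
$g=(M-Q)/(M+Q)$. Since $(M+Q)/2\in\cQ$ and $\log z\ge1-1/z$,
\[
\sum_jg(Y_j)\le\sum_j\log\frac{M+Q}{2Q}(Y_j)\le\log^4n=o(N).
\]
Fix $A\ge0$ and put $D=\int_{u\le A}g^2(M+Q)\,dm$. We have $2gM=(M-Q)+g^2(M+Q)$ and
$\int(M-Q)\,dm=0$. Hence
\[
\int_{u\le A}gL_\theta\,dm=\frac D2+\int_{u\le A}g(L_\theta-M)\,dm
-\frac12\int_{u>A}(M-Q)\,dm .
\]
On $u\le0$, use $|g(L_\theta-M)|\le\frac14g^2(M+Q)+2(L_\theta-M)^2$. On $0<u\le A$, use
$|g|\le1$. Also $\int_{u\le A}g^2L_\theta\,dm\le4D+2$, because $L_\theta\le2$ on $u\le0$.
Lemma~\ref{lem:bern} with $\eta=1/\log n$ now gives
\begin{equation}\label{basic}
\begin{split}
\frac D8+\frac1N\sum_{u_j>A}g(Y_j)\le{}&2\int_{u\le0}(L_\theta-M)^2dm
+\int_{0<u\le A}|L_\theta-M|\,dm\\
&+\frac12\int_{u>A}(M-Q)\,dm+o(1).
\end{split}
\end{equation}

\emph{Step 2: a competitor.} Fix $\delta\in(0,1/4]$ and put
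$H(T+u)=\int_{w\le1-\delta}e^{wu}\nu_n(dw)$. Let $K$ be any nonnegative mixture of the
$B_w$ with $w\ge3/4$ such that $\int_{u>0}K\,dm=O(1)$. Then $K(T)=O(1)$. By
\eqref{tangent},
\begin{equation}\label{steep}
(E_3+K)(T+u)\le2\{E_3(T)+K(T)\}e^{3u/4}\qquad(u\le0).
\end{equation}
We have $c_n:=\int(H+K)f=O(e^{-v_0T})$, so $L^\circ=1-c_n+H+K$ belongs to $\cL$. Write
\[
L_\theta-L^\circ=r+E_3-K,\qquad r=c_n-s/n+E_1+(E_2-H).
\]
By \eqref{tangent} and \eqref{weak}, $|r|\le C/T$ on $[0,T]$. Since
$\int(L_\theta-L^\circ)f=0$, and both densities have mass $O(\Fb(T))$ above
$\lfloor T\rfloor$, \eqref{steep} gives $\int_0^{\lfloor T\rfloor}rf=O(e^{-3T/4})$.

The function $r$ is entire, with $|r(z)|\le Ce^{|z|}$. By Cauchy's estimate on discs of
radius $e^5$, its Taylor polynomial of degree $J$ approximates it to within $O(n^{-4})$ on
each unit interval in $[0,\lfloor T\rfloor)$. Join these polynomials, extend by zero, and
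subtract a constant on $[0,J)$ so that the integral against $f$ vanishes. Call the result
$\tilde h$. The constant is $O(e^{-3T/4})$. Therefore
\[
\sup|\tilde h|\le C/T=o(\epsilon_n),\qquad
\int_{u\le0}(r-\tilde h)^2dm\le Ce^{-3T/2}/\Fb(T)+C/T^2\to0 .
\]
As $L^\circ(0)\to1$, we have $\tilde h/L^\circ(0)\in\cH$ for large $n$. Thus
$M=L^\circ+\tilde h$ belongs to $\cQ$, and
\begin{equation}\label{competitor}
\sup_y|M-(1+H+K)|\to0,\qquad
\int_{u\le0}(L_\theta-M)^2dm\le C\{E_3(T)+K(T)\}^2+o(1),
\end{equation}
with $C$ free of $\delta$.

\emph{Step 3: compactness.} Apply \eqref{basic} with $A=0$, $\delta=1/4$ and $K=0$. The
left side is at least $-3$, so $\int_{u>0}Q\,dm=O(1)$. Since $|Q/L-1|\le\epsilon_n$, there
is $C_0\ge1$ with $L(T)\le\int_{u>0}L\,dm\le C_0$. Write $L(T+u)=\int e^{wu}\xi_n(dw)$.
Along a further subsequence, $\xi_n\to\xi$ weakly on $[0,1]$. Fatou's lemma gives
$\int(1-w)^{-1}\xi(dw)\le C_0$. With Lemma~\ref{lem:local}, this shows that
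\[
\varepsilon(\delta):=\delta+\int_{[1-\delta,1]}\frac{(\nu+\xi)(dw)}{1-w}\longrightarrow0
\qquad\text{as }\delta\to0 .
\]

\emph{Step 4: identifying the limit.} Split $L=L^-+L^+$, where $L^+$ collects the
components with $w>1-\delta$. In Step 2 take
\[
K=L^++U,\qquad U(T+u)=\delta^2e^{(1-\delta/2)u}.
\]
Then $M-Q=1+H+U-L^-+o(1)$ uniformly. For $u\ge0$ we have $L^-\le C_0e^{(1-\delta)u}$. So
for all sufficiently large $A$, depending on $\delta$, and all large $n$,
\[
g\ge0\ \text{ on }u>A,\qquad
\int_{u>A}(M-Q)\,dm\le\int_{u>A}(2+H+U)\,dm\le\delta .
\]
Moreover $L_\theta-M=E_3-K+o(1)$ on compact $u$-intervals. By weak convergence and the
proof of Lemma~\ref{lem:local}, both $E_3(T)+K(T)$ and $\int_{0<u\le A}(E_3+K)\,dm$ have
upper limit at most $2\varepsilon(\delta)$. Now \eqref{basic} and \eqref{competitor} give
\begin{equation}\label{final}
\limsup_n\Big\{\frac D8+\frac1N\sum_{u_j>A}g(Y_j)\Big\}\le C\varepsilon(\delta),
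\end{equation}
where both terms are nonnegative and $C$ is free of $\delta$.

On a fixed compact $u$-interval, $M$ is eventually within a constant multiple of
$\varepsilon(\delta)$ of $\sL$, while $Q$ converges to $\int e^{wu}\xi(dw)$. Letting
$\delta\to0$ in the bound on $D$ shows that $\int e^{wu}\xi(dw)=\sL(u)$. So
$L(T+u)\to\sL(u)$ and $L'(T+u)\to\sL'(u)$ locally uniformly.

We also need $L(0)\to1$. Given $\eta>0$, choose $A'$ with $\sL(-A')<1+\eta$. The mass of
$Lf$ above $T-A'$ is $O(\Fb(T))$, so
\[
1\le\int\min\{L(0)e^y,1+\eta\}f(y)\,dy+o(1).
\]
If $L(0)$ had a limit point below $1$, this would fail for small $\eta$. This proves
\eqref{near} on compact intervals. It extends to all $u\le A$ by monotonicity, since
$1/\sL\to1$ and $\sL'/\sL\to0$ as $u\to-\infty$.

\emph{Step 5: the far observations.} Fix $\vartheta\in(0,1)$, and take $\delta$ with
$1-\delta/2>\vartheta$. If $u_j>A_n$ and $L(Y_j)\le C_0e^{\vartheta u_j}$, then
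$g(Y_j)\ge1/2$ for large $n$, because $M\ge U$. By \eqref{final}, there are at most
$\{C\varepsilon(\delta)+o(1)\}N$ such indices. Every other index with $u_j>A_n$ has
$\ell_L(Y_j)\le e^{-\vartheta A_n}$. It also has $\omega_L(Y_j)>\vartheta$, by
log-convexity and $L(T)\le C_0$. The upper limit in \eqref{far} is thus at most
$C\varepsilon(\delta)+3(1-\vartheta)$. Let $\delta\to0$ and then $\vartheta\to1$.
\end{proof}

Since the sequences in Proposition~\ref{prop} are arbitrary, its conclusions are uniform
over $\mathcal E$ and $\cM$. Given $(P,h)$, the posterior law of $w_j$ is proportional to
$B_w(Y_j)\{1+h(Y_j)e^{-wY_j}\}P(dw)$. Hence $\hat\ell_j$ and $\hat\omega_j$ are within
$O(\epsilon_n)$ of the posterior means of $\ell_L(Y_j)$ and $\omega_L(Y_j)$.
Lemma~\ref{lem:dp} now gives, uniformly on $\mathcal E$ and for each fixed $A$,
\begin{equation}\label{hatnear}
\max_{u_j\le A}\Big\{\Big|\hat\ell_j-\frac1{\sL(u_j)}\Big|
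+\Big|\hat\omega_j-\frac{\sL'(u_j)}{\sL(u_j)}\Big|\Big\}\to0,
\end{equation}
and also
\begin{equation}\label{hatfar}
\lim_{A\to\infty}\limsup_n\,\sup_{\mathcal E}\frac1N
\sum_{u_j>A}(\hat\ell_j+1-\hat\omega_j)=0 .
\end{equation}

\subsection{Completion of the Proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma~\ref{lem:local}, $N=O(G(\theta)+\lambda)$. It suffices to show that both
expectations are $o(N)$. Since $\omega_\theta\le\max_i\theta_i^2\le n^2$, the event
$\mathcal E^c$ contributes $o(1)$.

By Lemma~\ref{lem:local} and monotonicity, $\ell_\theta(T+u)\to1/\sL(u)$ uniformly on
$u\le A$. By \eqref{hatnear}, an index with $u_j\le A$ can lie in the symmetric difference
only if $1/\sL(u_j)=q+o(1)$. The function $\sL$ is either identically one or strictly
increasing, so there are $o(N)$ such indices. Among indices with $u_j>A$, those with
$\hat\ell_j>q$ are controlled by \eqref{hatfar}. Those with $\ell_\theta(Y_j)>q$ lie where
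$L_\theta<1/q$, so their expected number is at most $2Ne^{-A}/q$. Letting $A\to\infty$
proves \eqref{sets}.

For \eqref{effects}, note that on $\mathcal E$ the $u_j$ with $j\in\hat\cR_q$ are bounded
below by a constant, by \eqref{hatnear}. The function $L_\theta$ is convex, so
$\omega_\theta(T+u)\to\sL'(u)/\sL(u)$ locally uniformly. The rejected indices with
$u_j\le A$ therefore contribute $o(N)$. In view of \eqref{hatfar}, it remains to bound
\[
\frac1N\,\E_\theta\sum_{u_j>A}|1-\omega_\theta(Y_j)|
=\int_{u>A}|L_\theta-L_\theta'|\,dm .
\]
For $\mu\le t\le x$ we have $0\le R_\mu'\le R_\mu$. So the nulls and the signals in
$E_1+E_2$ contribute at most $C\delta^{-1}e^{-\delta A}$, by \eqref{expint},
\eqref{tangent} and \eqref{weak}.

For a signal in $E_3$, write $X=\mu+Z$ and $\pi_\mu=\Pr(|X|>t)\ge\Pr(Z>\delta t)$. We have
\[
2x\phi(x)(R_\mu-R_\mu')(y)=(x-\mu)\phi(x-\mu)+(x+\mu)\phi(x+\mu).
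\]
It follows that
\[
\int_T^\infty|R_\mu-R_\mu'|f\le\frac1t\,\E(|Z|;|X|>t)
\le\frac{\pi_\mu}t\sqrt{2\log(2/\pi_\mu)}\le(\delta+o(1))\pi_\mu ,
\]
where the middle step is Jensen's inequality for $e^{k|Z|}$, optimized over $k$. These
$\pi_\mu$ sum to at most $N$, so $E_3$ contributes at most $\delta+o(1)$. Let
$A\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Choose $\varsigma\in(0,1)$ with $\varsigma>1-\beta$. Then $\theta\in\Theta_n(\varsigma)$
with probability $1-o(1/n)$. The Bayes Oracle has the form $\{i:|X_i|\in B\}$, so
$\E G(\theta)\ge G^{BO}$. By \eqref{sets},
\[
\E\Net(\hat\cR_{1/2})\ge(1-o(1))\E G(\theta)-o(\lambda)\ge(1-o(1))G^{BO}.
\]
No rule has expected net gain above $G^{BO}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fdr}]
Work on $\mathcal E$. For fixed $u$, the numbers of nulls and of signals above $T+u$,
divided by $N$, tend to $e^{-u}$ and $\sS(u)$. By Lemma~\ref{lem:local}, \eqref{hatnear}
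and \eqref{hatfar},
\[
\frac1N\sum_{u_j>u}\hat\ell_j\to\int_u^\infty\frac1{\sL(u')}\,\sL(u')e^{-u'}du'=e^{-u}.
\]
So the average of the $\hat\ell_j$ above $T+u$, and the proportion of nulls above $T+u$,
both tend to $1/\{1+e^u\sS(u)\}$. The $\hat\ell_j$ are within $O(\epsilon_n)$ of a
nonincreasing function of $Y_j$. Hence their running averages are monotone up to $o(1)$.

Suppose that $\sS(0)>0$. There is a unique $u_\alpha$ with
$1/\{1+e^{u_\alpha}\sS(u_\alpha)\}=\alpha$, and the threshold of $\hat{\mathcal C}_\alpha$
is $T+u_\alpha+o(1)$. The false discovery proportion tends to $\alpha$, and the number of
true discoveries is $(1+o(1))N\sS(u_\alpha)$. By the Neyman--Pearson lemma and
monotonicity of $S/\Fb$, we have $S_\alpha(\theta)=S(y_\alpha)$, where $y_\alpha$ solves
$(1-\alpha)(n-s)\Fb(y)=\alpha S(y)$. Lemma~\ref{lem:local} gives $y_\alpha-T\to u_\alpha$.
Since $G(\theta)\ge\lambda$ forces $\sS(0)>0$, this proves (a).

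For (b), the probability that some null exceeds $\sqrt{2\log n}$ in absolute value is at
most $n\Fb(\log n)\to0$. Off that event, the modification either leaves the rule unchanged
or removes all false discoveries. This settles the case $\sS(0)>0$. If $\sS(0)=0$, the
average of the $\hat\ell_j$ above $T+u$ tends to $1$ for every $u$. Then
$\hat{\mathcal C}_\alpha$ makes $o(N)=o(\lambda)$ rejections, the modification applies, and
the FDR tends to zero.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACR1} Abraham K, Castillo I, Roquain E. Empirical Bayes cumulative $\ell$-value
multiple testing procedure for sparse sequences. Electron. J. Statist. 2022.
arXiv:2102.00929.

\bibitem{ACR2} Abraham K, Castillo I, Roquain E. Sharp multiple testing boundary for
sparse sequences. Ann. Statist. 2024.

\bibitem{BG} Bai R, Ghosh M. Large-scale multiple hypothesis testing with the normal-beta
prime prior. arXiv:1807.02421. 2018.

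\bibitem{BCV} Banerjee S, Castillo I, Villers F. Multiple testing with the horseshoe.
arXiv:2606.30375. 2026.

\bibitem{BB} Baraud Y, Birg\'e L. Rho-estimators revisited: general theory and
applications. Ann. Statist. 2018;46:3767--3804.

\bibitem{BCFG} Bogdan M, Chakrabarti A, Frommlet F, Ghosh JK. Asymptotic Bayes-optimality
under sparsity of some multiple testing procedures. Ann. Statist. 2011;39:1551--1579.

\bibitem{CPS} Carvalho CM, Polson NG, Scott JG. The horseshoe estimator for sparse
signals. Biometrika. 2010;97:465--480.

\bibitem{CR} Castillo I, Roquain E. On spike and slab empirical Bayes multiple testing.
Ann. Statist. 2020. arXiv:1808.09748.

\bibitem{DG} Datta J, Ghosh JK. Asymptotic properties of Bayes risk for the horseshoe
prior. Bayesian Anal. 2013;8:111--132.

\bibitem{Efron} Efron B. Large-scale simultaneous hypothesis testing: the choice of a null
hypothesis. J. Amer. Statist. Assoc. 2004;99:96--104.

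\bibitem{GV} Ghosal S, van der Vaart AW. Entropies and rates of convergence for maximum
likelihood and Bayes estimation for mixtures of normal densities. Ann. Statist.
2001;29:1233--1263.

\bibitem{GC} Ghosh P, Chakrabarti A. Asymptotic optimality of one-group shrinkage priors
in sparse high-dimensional problems. Bayesian Anal. 2017;12:1133--1161.

\bibitem{GTGC} Ghosh P, Tang X, Ghosh M, Chakrabarti A. Asymptotic properties of Bayes
risk of a general class of shrinkage priors in multiple hypothesis testing under sparsity.
Bayesian Anal. 2016;11:753--796.

\bibitem{JZ} Jiang W, Zhang CH. General maximum likelihood empirical Bayes estimation of
normal means. Ann. Statist. 2009;37:1647--1684.

\bibitem{LZPM} Lee SY, Zhao P, Pati D, Mallick BK. Tail-adaptive Bayesian shrinkage.
arXiv:2007.02192. 2020.

\bibitem{MP} McCullagh P, Polson NG. Statistical sparsity. Biometrika. 2018;105:797--814.

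\bibitem{PC} Paul S, Chakrabarti A. Posterior contraction rate and asymptotic Bayes
optimality for one-group shrinkage priors in sparse normal means problem.
arXiv:2211.02472. 2022.

\bibitem{PGC} Paul S, Ghosh P, Chakrabarti A. Sharp asymptotic minimaxity for multiple
testing using one-group shrinkage priors. arXiv:2505.16428. 2025.

\bibitem{Stephens} Stephens M. False discovery rates: a new deal. Biostatistics.
2017;18:275--294.

\bibitem{SC} Sun W, Cai TT. Oracle and adaptive compound decision rules for false
discovery rate control. J. Amer. Statist. Assoc. 2007;102:901--912.

\bibitem{XIM} Xiang D, Ignatiadis N, McCullagh P. Interpretation of local false discovery
rates under the zero assumption. arXiv:2402.08792. 2024.

\end{thebibliography}
\end{document}
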